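# A VISCOSITY ALGORITHM FOR NONVANISHING QUASIMONOTONE VARIATIONAL INEQUALITIES: STRONG CONVERGENCE AND RATES UNDER NOISE AND HÖLDER CONTINUITY

Claude

*Autonomous unpublished manuscript*

*We consider a variational inequality in a real Hilbert space. The operator is continuous and quasimonotone on the whole space and has no zero on the feasible set, and the dual problem is solvable. Operator values may carry unbiased noise of bounded variance. We give a viscosity algorithm that converges strongly, almost surely, to the solution selected by a given contraction. Neither Lipschitz continuity nor weak continuity is needed. If the operator is Hölder continuous near that solution, with any exponent $\nu>0$, the residual after $n$ evaluations is asymptotically $O(n^{-1/2})$ up to logarithmic factors. Under noise this exponent is optimal. With exact values and known $\nu$, it improves to $(1+\nu)/2$. The main tool is a Tikhonov regularization that shifts the argument of the operator and is locally strongly pseudomonotone.*

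**Keywords:** viscosity method, variational inequality, quasimonotone mapping, strong convergence, stochastic oracle, convergence rate.

**MSC2020:** 47J20, 47J25, 65K15, 90C15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F:H\to H$. The variational inequality VI$(F,C)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

We write $S$ for its solution set. The dual solution set

$$S_D=\{x^*\in C:\langle Fx,x-x^*\rangle\ge0\ \ \forall x\in C\}$$

is closed and convex, and lies in $S$ when $F$ is continuous. We measure accuracy by the natural residual $r(x)=\|x-P_C(x-Fx)\|$.

Our standing assumptions are as follows.

**Condition 1.1.** *$S_D\ne\emptyset$.*

**Condition 1.2.** *$F$ is continuous and quasimonotone on $H$.*

**Condition 1.3.** *$Fx\neq0$ for every $x\in C$.*

**Condition 1.4.** *A call to the oracle at $x\in H$ returns $Fx+\xi$. Conditionally on all earlier calls, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. The number $\sigma\ge0$ need not be known. The oracle is called exact if $\sigma=0$.*

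Projection methods for quasimonotone problems are studied in [1, 9, 12, 16, 18]. Our starting point is the theorem of Thong [15, Theorem 3.1]. It assumes Conditions 1.1–1.3, an exact oracle, Lipschitz continuity and sequential weak continuity. It states that an inertial extragradient method with a viscosity step [13] converges strongly to the point $p=P_{S_D}f(p)$, where $f$ is a contraction. No rate is given. Rates appear in [16] under an additional growth condition along the iterates.

Without growth conditions, the rates we know of beyond monotonicity are slower than the monotone ones. For $\nu$-Hölder generalized monotone operators, Dang and Lan [5] obtain residuals of order $n^{-\nu/2}$ after $n$ evaluations. For Lipschitz pseudomonotone operators under noise, the method of [6] gives $n^{-1/4}$, up to logarithms.

For monotone operators, the gap function decreases like $n^{-(1+\nu)/2}$ [14]. For monotone Lipschitz equations, the residual decreases like $n^{-1}$ with exact values [3, 19], and like $n^{-1/2}$, up to logarithms, under noise [4]. This raises a question: *can one keep the conclusion of [15] without its two continuity assumptions, allow noise, and reach the monotone exponents?*

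Theorem 3.1 answers this affirmatively, with a new algorithm. Under Conditions 1.1–1.4:

- The iterates converge strongly to $p$ almost surely.
- If $F$ is $\nu$-Hölder near $p$ for some $\nu>0$, the residual of the current output is almost surely $O(n^{-1/2})$, up to logarithms. No problem constant is used, not even $\nu$. Under noise the exponent $1/2$ is optimal (Proposition 3.1).
- If moreover the oracle is exact and $\nu$ is known, the exponent is $(1+\nu)/2$.

Unlike the bounds quoted above, ours are asymptotic for each fixed problem. They also rely on $Fp\ne0$ and on quasimonotonicity outside $C$.

The obstacle is that Tikhonov regularization destroys quasimonotonicity. For example, $2+\sin x$ is quasimonotone on $\mathbb R$, but $2+\sin x+\lambda x$ is not when $\lambda>0$ is small. We instead shift the argument of $F$ by a quadratic amount, in a direction close to $Fp$. The resulting operator is locally strongly pseudomonotone, with no smoothness required (Lemma 3.2). A one-dimensional search then makes the shift negligible at the computed point.

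We have not found this construction in the literature. It is related to the observation of Levitin and Polyak [11] that a curved feasible set and a nonvanishing gradient can replace strong convexity. We also borrow normalized steps [8, 9], the extragradient step [10], and the recursive regularization of Allen-Zhu [2], as used for monotone problems in [4].

Section 2 collects the tools. Section 3 contains the algorithm and its analysis, and Section 4 concludes.

## 2. Preliminaries

We denote by $B(x,R)$ the closed ball and by $\rightharpoonup$ weak convergence. The projection $P_C$ is nonexpansive, and $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$.

**Definition 2.1.** *On a set $D$, a mapping $G$ is called*

1. *quasimonotone if $\langle Gx,y-x\rangle$ and $\langle Gy,x-y\rangle$ are never both positive;*
2. *pseudomonotone if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$;*
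3. *$\nu$-Hölder, where $\nu\in(0,1]$, if $\|Gx-Gy\|\le L\|x-y\|^\nu$ for some $L$.*

The following three lemmas are standard.

**Lemma 2.1.** *If $w=P_C(y-g)$, $y^+=P_C(y-g')$ and $x\in C$, then*

$$\|y^+-x\|^2\le\|y-x\|^2-\|y-w\|^2+\|g-g'\|^2-2\langle g',w-x\rangle.$$

*Proof.* The characterization of $P_C$ gives

$$2\langle g',y^+-x\rangle\le\|y-x\|^2-\|y^+-x\|^2-\|y-y^+\|^2,$$
$$2\langle g,w-y^+\rangle\le\|y-y^+\|^2-\|w-y^+\|^2-\|y-w\|^2.$$

Add these and use $2\langle g-g',y^+-w\rangle\le\|g-g'\|^2+\|y^+-w\|^2$. □

**Lemma 2.2.** *If $G$ is continuous and pseudomonotone on a nonempty bounded closed convex set $D$, then VI$(G,D)$ has a solution.*

*Proof.* The sets $\{x\in D:\langle Gy,y-x\rangle\ge0\}$, $y\in D$, are weakly compact. On the convex hull of finitely many points $y$, the variational inequality has a solution by the Hartman–Stampacchia theorem [7]. By pseudomonotonicity, this solution lies in the corresponding sets. Hence all the sets have a common point. It is a dual solution, and therefore a solution. □

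**Lemma 2.3** ([17]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\delta_k)a_k+\delta_kb_k+c_k$, where $\delta_k\in[0,1]$, $\sum\delta_k=\infty$, $\limsup b_k\le0$, $c_k\ge0$ and $\sum c_k<\infty$. Then $a_k\to0$.*

## 3. Main results

A *paraboloid* is a function $T(y)=\frac\lambda2\|y-a\|^2+t$, with *curvature* $\lambda\ge0$, *vertex* $a\in H$ and $t\in\mathbb R$. Given a unit vector $e$, define

$$F_Ty=FY+\langle FY,e\rangle\nabla T(y),\qquad Y=y+T(y)e.\tag{2}$$

Replacing $FY$ in (2) by one oracle answer gives an unbiased estimate $\widetilde F_Ty$.

Fix $\alpha\in[0,1]$. Iteration $k$ of the algorithm uses the numbers

$$\mu=2^{-k},\qquad J=k^2,\qquad Q=k^6,\qquad N=\lceil k^{26}\mu^{-1-\alpha}\rceil,$$
$$\lambda_j=2^j\mu,\qquad\tau_j=2^{-j}\mu^\alpha k^{-25},\qquad\ell_j=2^{-j}k^{-3}\qquad(0\le j\le J).$$

A paraboloid of curvature $\lambda_j$ is said to have *level* $j$. We need two subroutines.

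**Extragradient call $E(T)$.** For $T$ of level $j$ with vertex $a$, put $y_0=P_Ca$ and compute

$$w_i=P_C(y_i-\tau_j\widetilde F_Ty_i),\qquad y_{i+1}=P_C(y_i-\tau_j\widetilde F_Tw_i)\qquad(0\le i<N).$$

Return $E(T)=y_N$.

**Run from $T_j$.** Starting from a paraboloid $T_j$ of level $j$, compute

$$v_i=E(T_i)\quad(j\le i\le J),\qquad T_{i+1}=T_i+\tfrac{\lambda_i}2\|\cdot-v_i\|^2\quad(j\le i<J).$$

The run is *high* if $T_J(v_J)>\mu2^{-J}$, and *low* otherwise.

**Algorithm 3.1.**

**Initialization.** Choose $u_1\in C$, a contraction $f:H\to H$ with constant $\kappa\in[0,1)$, and $\beta_k\in(0,1)$ with $\beta_k\to0$ and $\sum\beta_k=\infty$.

**Iterative steps.** Given $u_k$, proceed as follows.

**Step 1.** Put $x_0=u_k$. For $i=0,\dots,k^2-1$, do the following. For $B=k^8,2k^8,4k^8,\dots$, form the average $\bar g$ of $B$ new oracle answers at $x_i$, until $\|\bar g\|\ge k^2B^{-1/4}$. Then put

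$$g_i=\bar g/\|\bar g\|,\qquad x_{i+1}=P_C\big(x_i-k^{-2}(g_i+x_i-u_k)\big).$$

**Step 2.** Put $z_k=x_{k^2}$, $h_k=(1-\beta_k)z_k+\beta_kf(z_k)$ and $u_{k+1}=P_Ch_k$.

**Step 3.** Take $e=g_0$ in (2).

- *Stage 0.* Make runs from $\frac\mu2\|\cdot-u_k\|^2-\mu\theta$ for $\theta=-1/Q,0,1/Q,\dots,1$, in this order, stopping at the first low run. If the very first run is low, or none is, put $s_k=u_k$ and end the iteration. Otherwise keep the low run and the high run preceding it.
- *Stage $j=1,\dots,J-1$.* Let $T^+$ and $T^-$ be the level-$j$ paraboloids of the kept high and low runs. Make new runs from $T^++\frac qQ(T^--T^+)$ for $q=1,\dots,Q-1$. Give the kept high run the index $0$ and the kept low run the index $Q$. Now keep the low run of smallest index and its predecessor.
- *Output.* Let $s_k$ be the last point $v_J$ of the kept high run.

**Remark 3.1.** The mapping $P_{S_D}\circ f$ is a contraction, so it has a unique fixed point $p$. We put $m=\|Fp\|>0$. Step 3 makes $O(k^{10})$ extragradient calls, and hence $O(k^{36}2^{(1+\alpha)k})$ oracle calls.

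We begin with Steps 1 and 2.

**Lemma 3.1.** *Under Conditions 1.1–1.4, almost surely every loop in Step 1 ends, $u_k\to p$, the vector $g_0$ of iteration $k$ tends to $Fp/m$, and Step 1 uses $O(k^{10})$ oracle calls.*

*Proof.* Call a batch *bad* if $\|\bar g-Fx_i\|>B^{-1/4}$. By Chebyshev's inequality, this has conditional probability at most $\sigma^2B^{-1/2}$. The expected number of bad batches in iteration $k$ is therefore at most $4\sigma^2k^{-2}$. A batch that is not bad ends the loop as soon as

$$(k^2+1)B^{-1/4}\le\|Fx_i\|.\tag{3}$$

Hence, almost surely, all loops end and only finitely many batches are bad. Fix such a sample path and write $\tau=k^{-2}$. For large $k$,

$$\big\|g_i-Fx_i/\|Fx_i\|\big\|\le2\|\bar g-Fx_i\|/\|\bar g\|\le2\tau.\tag{4}$$

Since $\|x_{i+1}-u_k\|\le(1-\tau)\|x_i-u_k\|+\tau$, we have $\|x_i-u_k\|\le1$ for all $i$. For $y\in C$, nonexpansiveness of $P_C$ then gives

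$$\|x_{i+1}-y\|^2\le(1-\tau)\|x_i-y\|^2+\tau\big(\|u_k-y\|^2-\|x_i-u_k\|^2-2\langle g_i,x_i-y\rangle+4\tau\big).$$

Iterating, we obtain

$$\|x_i-y\|^2\le\|u_k-y\|^2+4\tau-\sum_{l<i}\tau(1-\tau)^{i-1-l}\big(\|x_l-u_k\|^2+2\langle g_l,x_l-y\rangle\big).\tag{5}$$

For $i=k^2$, the weights in (5) have sum in $[1/2,1]$. Let $D_k$ be the corresponding weighted sum of the numbers $\|x_l-u_k\|^2$.

As $p\in S_D$, (4) gives $\langle g_l,x_l-p\rangle\ge-2\tau(1+\|u_k-p\|)$. Thus

$$\|x_i-p\|^2\le(1+2\tau)\|u_k-p\|^2+10\tau,\tag{6}$$

and for $i=k^2$ we may subtract $D_k$ on the right.

Put $\delta_k=(1-\kappa)\beta_k$ and $R_f=\|f(p)-p\|/(1-\kappa)$. Then

$$\|u_{k+1}-p\|\le\|h_k-p\|\le(1-\delta_k)\|z_k-p\|+\delta_kR_f.$$

By (6), the quantity $\max\{\|u_k-p\|^2,R_f^2\}+5$ grows by a factor of at most $1+2k^{-2}$ per iteration. So $\{u_k\}$ is bounded. Furthermore,

$$\|u_{k+1}-p\|^2\le(1-\delta_k)\|z_k-p\|^2+2\beta_k\langle f(p)-p,h_k-p\rangle\le(1-\delta_k)\|u_k-p\|^2+\beta_kb_k+O(k^{-2}),$$

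where $b_k=2\langle f(p)-p,h_k-p\rangle-(1-\delta_k)D_k/\beta_k$.

We show that $\limsup b_k\le0$. Otherwise there is a subsequence along which $b_k\ge\varepsilon>0$ and $u_k\rightharpoonup u^*\in C$. Along it, $D_k\to0$. Taking $y=u_k$ in (5) gives $\|z_k-u_k\|^2\le2\sqrt{D_k}+4\tau\to0$, so $h_k\rightharpoonup u^*$.

Suppose that $\langle Fy,u^*-y\rangle>0$ for some $y\in C$. By continuity of $F$ at $y$, there is $\delta>0$ such that, far enough along the subsequence,

$$\langle Fy',x-y'\rangle>0\quad\text{for all }y'\in B(y,\delta),\ x\in B(u_k,\delta).$$

If $x_l\in B(u_k,\delta)$, quasimonotonicity with $y'=y+\delta Fx_l/\|Fx_l\|$ yields $\langle Fx_l,x_l-y\rangle\ge\delta\|Fx_l\|$. By (4) and boundedness, there is $M$ such that for every $l$, whether or not $x_l\in B(u_k,\delta)$,

$$\langle g_l,x_l-y\rangle\ge\delta-M\|x_l-u_k\|^2-M\tau.$$

Now (5) gives $\|z_k-y\|^2\le\|u_k-y\|^2-\delta+o(1)$, which contradicts $z_k-u_k\to0$. Hence $u^*\in S_D$. Then $\langle f(p)-p,u^*-p\rangle\le0$, which contradicts $b_k\ge\varepsilon$.

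Lemma 2.3 gives $u_k\to p$. By (6), $x_i\to p$ uniformly in $i$. The last two assertions follow from (4) and (3). □

We turn to Step 3, and assume from now on one of the following.

- **(A)** $\alpha=1$.
- **(B)** $\sigma=0$, $F$ is $\nu$-Hölder near $p$, and $\alpha=(1-\nu)/(1+\nu)$.

Choose $\rho\in(0,1]$ and $L$ such that, on $U=B(p,\rho)$,

$$\|Fx-Fp\|\le m/4,\qquad\|Fx-Fy\|\le L\|x-y\|^\nu.$$

If no Hölder continuity is assumed, we take $\nu=0$ and $L=m/2$. Let $e$ be any unit vector with $\|e-Fp/m\|\le1/4$. Then

$$m/2\le\langle FX,e\rangle\le\|FX\|\le2m\qquad\forall X\in U.\tag{7}$$

In Lemmas 3.3 and 3.4 and Claims 1–4, the constants $c$ and the meaning of "large $k$" depend only on $m,\rho,L,\nu,\sigma$.

The next lemma is the key to the paper.

**Lemma 3.2.** *Let $T,T'$ be paraboloids of curvatures $\lambda,\lambda'$. Assume that $X=x+T(x)e$ and $Y=y+T'(y)e$ lie in $U$, and that $\langle F_Tx,y-x\rangle\ge0$.*

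*(a) If $T'=T$ and $\lambda>0$, then $\langle F_Ty,y-x\rangle\ge\frac{m\lambda}4\|y-x\|^2$.*

*(b) If $\langle F_{T'}y,x-y\rangle\ge0$, then*

$$\tfrac\lambda2\|y-x\|^2\le T(y)-T'(y)\qquad\text{or}\qquad\tfrac{\lambda'}2\|y-x\|^2\le T'(x)-T(x).$$

*Proof.* Expanding $T$ at $x$ and $T'$ at $y$, we find

$$\langle FX,Y-X\rangle=\langle F_Tx,y-x\rangle+\langle FX,e\rangle\big(\tfrac\lambda2\|y-x\|^2+T'(y)-T(y)\big),$$
$$\langle FY,X-Y\rangle=\langle F_{T'}y,x-y\rangle+\langle FY,e\rangle\big(\tfrac{\lambda'}2\|y-x\|^2+T(x)-T'(x)\big).$$

By quasimonotonicity, the left-hand sides are not both positive. Together with (7), this proves (b). In (a), if $y\neq x$, the first left-hand side is positive. So the second is nonpositive, and (7) gives the claim. □

A *root* of $T$ is a solution $x$ of VI$(F_T,C)$ with $x+T(x)e\in U$. By Lemma 3.2(a), a paraboloid of positive curvature has at most one root, denoted by $x_T$. Put

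$$\Phi(T)=\big(x_T-p,\ \nabla T(x_T)/\mu,\ T(x_T)/\mu\big),$$

and give $H\times H\times\mathbb R$ the sum norm. We call $T$ *good* if it has a root and $\|\Phi(T)\|\le\rho/8$.

For a good $T$ of level $j$, let $B_T=B(x_T,2^{-j}\rho/2)$. Directly from the definitions,

$$\|y-p\|\le5\rho/8,\qquad\|\nabla T(y)\|\le\mu,\qquad|T(y)|\le\mu\rho\qquad\forall y\in B_T.\tag{8}$$

Another paraboloid $T'$ of level $j$ is *$\delta$-close to $T$* if

$$|T'(y)-T(y)|\le\lambda_j\delta\,(\delta+\|y-x_T\|)\qquad\forall y\in H.$$

**Lemma 3.3.** *Let $k\ge3$, let $T$ be good of level $j$, and let $0<\delta\le2^{-j}\rho/6$. Suppose that either*

*(i) $T'$ is $\delta$-close to $T$, or*

*(ii) $T'=T+\frac{\lambda_j}2\|\cdot-v\|^2$ with $\|v-x_T\|\le\delta$.*

*Then $T'$ has a root, and $\|\Phi(T')-\Phi(T)\|\le12\cdot2^j\delta$. Moreover, $\|x_{T'}-x_T\|$ is less than $3\delta$ in case (i) and at most $\delta$ in case (ii).*

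*Proof.* Write $x=x_T$, $\lambda=\lambda_j$ and $D=C\cap B(x,3\delta)\subset B_T$. On $D$ we have $|T'-T|\le8\lambda\delta^2\le\mu\rho$. By (8), $y+T'(y)e\in U$ for all $y\in D$. By Lemmas 3.2(a) and 2.2, VI$(F_{T'},D)$ has a solution $x'$.

Apply Lemma 3.2(b) to $x$ and $x'$. In case (i) it gives $\|x'-x\|^2\le2\delta(\delta+\|x'-x\|)$, so $\|x'-x\|<3\delta$. In case (ii) it gives $x'=x$ or $2\|x'-x\|^2\le\delta^2$. In both cases $x'$ is interior to $B(x,3\delta)$. It therefore solves VI$(F_{T'},C)$, and is the root of $T'$.

In case (i), $T'-T$ is affine and its gradient has norm at most $\lambda\delta$. In case (ii), $\|\nabla(T'-T)(x')\|\le2\lambda\delta$. In both cases,

$$\|\nabla T'(x')-\nabla T(x)\|\le4\lambda\delta,\qquad|T'(x')-T(x)|\le8\lambda\delta^2+3\mu\delta\le5\mu\delta.$$

Hence $\|\Phi(T')-\Phi(T)\|\le3\delta+4\cdot2^j\delta+5\delta\le12\cdot2^j\delta$. □

**Lemma 3.4.** *For large $k$, if $T$ is good of level $j$, then $\|E(T)-x_T\|\le\ell_j$ with probability at least $1-ck^{-12}$, conditionally on the past.*

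*Proof.* Write $x=x_T$, $\tau=\tau_j$, $\lambda=\lambda_j$, $\ell=\ell_j$, $R=2^{-j}\rho/2$ and $\varepsilon=4^{-j}\mu^{1+\alpha}k^{-50}$. Under either (A) or (B),

$$\tau^2\sigma^2\le\sigma^2\varepsilon,\qquad\tau^{2/(1-\nu)}\le\varepsilon\ \ (\text{if }\nu<1),\qquad N\varepsilon\le2\cdot4^{-j}k^{-24}.\tag{9}$$

For $y,w\in C\cap B_T$, relations (2), (7) and (8) give

$$\|F_Ty\|\le4m,\qquad\|F_Ty-F_Tw\|\le4L\|y-w\|^\nu+2m\lambda\|y-w\|.$$

Both $\tau$ and $\tau\lambda$ are at most $k^{-25}$. Using Young's inequality when $0<\nu<1$, we get, for large $k$,

$$2\tau^2\|F_Ty-F_Tw\|^2\le\tfrac12\|y-w\|^2+c\varepsilon.\tag{10}$$

Let $\xi_i=\widetilde F_Ty_i-F_Ty_i$ if $y_i\in B_T$, and $\xi_i=0$ otherwise. Define $\zeta_i$ in the same way at $w_i$. By (8), these errors have conditional mean zero and conditional second moment at most $4\sigma^2$. Put

$$M_i=-2\tau\langle\zeta_i,w_i-x\rangle,\qquad b_i=c\varepsilon+4\tau^2(\|\xi_i\|^2+\|\zeta_i\|^2),\qquad\gamma=m\tau\lambda/4.$$

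For large $k$ we have $\gamma\le1/4$. Whenever $y_i,w_i\in B_T$, Lemma 2.1, Lemma 3.2(a) and (10) yield

$$\begin{aligned}\|y_{i+1}-x\|^2&\le\|y_i-x\|^2-\tfrac12\|y_i-w_i\|^2-2\gamma\|w_i-x\|^2+M_i+b_i\\&\le(1-\gamma)\|y_i-x\|^2+M_i+b_i.\end{aligned}\tag{11}$$

By (9), $\mathbb E\sum_{i<N}b_i\le c4^{-j}k^{-24}$ and $\sum_{i<N}\mathbb EM_i^2\le c16^{-j}k^{-24}$. Since $\ell^2=4^{-j}k^{-6}$, Markov's inequality and Doob's maximal inequality show that, with probability at least $1-ck^{-12}$,

$$\sum_{i<N}b_i\le\ell^2/4,\qquad\max_{i\le N}\Big|\sum_{l<i}M_l\Big|\le\ell^2/4.$$

We work on this event.

Note that $\|y_0-x\|\le\|\nabla T(x)\|/\lambda\le R/4$. Suppose that $y_l,w_l\in B_T$ for all $l<i$. Iterating (11), and summing the terms $M_l$ by parts, gives

$$\|y_i-x\|^2\le(1-\gamma)^iR^2/16+3\ell^2/4.\tag{12}$$

For large $k$ this implies $\|y_i-x\|\le R/2$. If $i<N$, then also

$$\|w_i-y_i\|\le\tau(4m+\|\xi_i\|)\le4m\tau+\ell/4\le R/2.$$

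So $y_i,w_i\in B_T$, and by induction (12) holds up to $i=N$. Since $\gamma N\ge mk/4$, we obtain $\|y_N-x\|\le\ell$ for large $k$. □

Let $\hat s_n$ denote the last point $s_k$ completed within the first $n$ oracle calls, with $\hat s_n=u_1$ before $s_1$ is available.

**Theorem 3.1.** *Assume Conditions 1.1–1.4, and let $p=P_{S_D}f(p)$.*

*(i) With $\alpha=1$, Algorithm 3.1 satisfies $\|\hat s_n-p\|\to0$ almost surely.*

*(ii) If, in addition, $F$ is $\nu$-Hölder near $p$ for some $\nu\in(0,1]$, then with $\alpha=1$, almost surely,*

$$r(\hat s_n)=O\big(n^{-1/2}\log^{18}n\big).$$

*(iii) If $F$ is $\nu$-Hölder near $p$, the oracle is exact, and $\alpha=(1-\nu)/(1+\nu)$, then $\|\hat s_n-p\|\to0$ and*

$$r(\hat s_n)=O\big((n^{-1}\log^{36}n)^{(1+\nu)/2}\big).$$

*The implied constants depend on the problem and, under noise, on the sample path.*

*Proof.* Let $k$ be large and put $d=\|u_k-p\|$. Consider the event

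$$\mathcal G_k=\{d\le\rho/200,\ \|g_0-Fp/m\|\le1/4\},$$

which is determined before Step 3 starts. On $\mathcal G_k$, the number

$$\omega_k=12\sqrt{2d^2+13/k}+108/k$$

is at most $\rho/8$. Call an extragradient call of level $j$ *accurate* if its input $T$ is good and $\|E(T)-x_T\|\le\ell_j$.

In Claims 1–3 we work on $\mathcal G_k$ and follow the calls in the order in which they are made, as long as all earlier calls have been accurate. We show in particular that the next input $T$ satisfies $\|\Phi(T)\|\le\omega_k$, and so is good. By Lemma 3.3(ii), passing from $T_i$ to $T_{i+1}$ within a run changes $\Phi$ by at most $12k^{-3}$.

**Claim 1.** *Stage 0 keeps a high run and a low run. Every starting paraboloid used in this stage satisfies $\|\Phi\|\le12\sqrt{2d^2+13/k}$.*

The paraboloid $T_p=\frac\mu2\|\cdot-p\|^2$ has root $p$, and $\Phi(T_p)=0$. The paraboloid $T_0=\frac\mu2\|\cdot-u_k\|^2-\mu\theta$ is $\sqrt{d^2+|\theta|}$-close to $T_p$. So Lemma 3.3 gives the stated bound whenever $|\theta|\le d^2+13/k$. For such $\theta$, all paraboloids of the run are good.

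The first run is high, because $T_J\ge T_0\ge\mu/Q>\mu2^{-J}$.

Now consider the first grid value $\theta>d^2/2+12/k$, if it is reached. It is at most $d^2+13/k$. For good $T$, define

$$A(T)=T(x_T)+\langle\nabla T(x_T),p-x_T\rangle.$$

The number $A(T)/\mu$ is a $1$-Lipschitz function of $\Phi(T)$ on the unit ball. By convexity, $A(T_0)\le T_0(p)$. Therefore

$$A(T_J)\le\mu(d^2/2-\theta+12/k)<0.$$

Apply Lemma 3.2(b) to the zero paraboloid at $p$ and to $T_J$ at its root. It says that $T_J(x_{T_J})\le0$ or $A(T_J)\ge0$. So $T_J(x_{T_J})\le0$, and (8) gives $T_J(v_J)\le\mu\ell_J\le\mu2^{-J}$. This run is low, and the stage stops no later than here.

**Claim 2.** *After stage $j$, the kept runs have $T_j^-$ $\ell_j$-close to $T_j^+$, and $T_{j+1}^-$ $8\ell_{j+1}$-close to $T_{j+1}^+$. Every paraboloid that occurs satisfies $\|\Phi\|\le\omega_k$.*

After stage 0, we have $T_0^+-T_0^-=\mu/Q=\lambda_0\ell_0^2$, which gives the first assertion.

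Suppose that the first assertion holds after stage $j$. Write $\lambda=\lambda_j$ and $\ell=\ell_j$, and let $x$ and $x_+$ be the roots of $T_j^+$ and $T_{j+1}^+$. Lemma 3.3 and accuracy give

$$\|v_j^+-x\|\le\ell,\qquad\|v_j^--x\|\le4\ell,\qquad\|x_+-x\|\le\ell.$$

Consequently,

$$\begin{aligned}|T_{j+1}^-(y)-T_{j+1}^+(y)|&\le\lambda\ell(\ell+\|y-x\|)+\tfrac52\lambda\ell(5\ell+2\|y-x\|)\\&\le\lambda\ell(20\ell+6\|y-x_+\|).\end{aligned}$$

Since $\lambda\ell=\lambda_{j+1}\ell_{j+1}$ and $\ell=2\ell_{j+1}$, this proves the second assertion.

In stage $j+1$, every interpolated paraboloid is thus $8\ell_{j+1}$-close to $T_{j+1}^+$. By Lemma 3.3, it has a root $x'$ within $24\ell_{j+1}$ of $x_+$, and its value of $\Phi$ differs from $\Phi(T_{j+1}^+)$ by at most $96k^{-3}$. At any point $y$, it differs from the next paraboloid in the list by at most

$$\frac8Q\lambda_{j+1}\ell_{j+1}\big(32\ell_{j+1}+\|y-x'\|\big).$$

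As $Q\ge256$, the first assertion holds after stage $j+1$.

Each paraboloid arises from a starting paraboloid of stage 0 through at most $J$ steps within runs and at most $J$ interpolations. These change $\Phi$ by at most $108Jk^{-3}=108/k$ in total. So the bound $\|\Phi\|\le\omega_k$, and with it goodness, persists throughout the induction.

**Claim 3.** *If all calls are accurate, then $\|s_k-p\|\le\omega_k+\ell_J$ and $r(s_k)\le c(\mu+2^{-\nu J})$.*

Let $T=T_J^+$ and $x=x_T$. Since $s_k=v_J^+$, the first bound is immediate.

By Claim 2 and Lemma 3.3, $\|v_J^--x\|\le25\ell_J$. Closeness and (8) therefore give

$$|T_J^+(v_J^+)-T(x)|\le\mu\ell_J,\qquad|T_J^-(v_J^-)-T(x)|\le c\mu\ell_J.$$

One run is high and the other is low, so $T_J^-(v_J^-)\le\mu2^{-J}<T_J^+(v_J^+)$. It follows that $|T(x)|\le c2^{-J}$. Thus $X=x+T(x)e$ satisfies $\|X-s_k\|\le c2^{-J}$.

Finally, $x=P_C(x-F_Tx)$, and so

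$$\begin{aligned}r(s_k)&\le2\|s_k-x\|+\|Fs_k-F_Tx\|\\&\le2\ell_J+L\|s_k-X\|^\nu+2m\|\nabla T(x)\|\le c(\mu+2^{-\nu J}).\end{aligned}$$

**Claim 4.** *Almost surely, for all sufficiently large $k$, the event $\mathcal G_k$ occurs and all calls of iteration $k$ are accurate.*

On $\mathcal G_k$, Claims 1 and 2 show that the first inaccurate call, if there is one, has a good input. There are $O(k^{10})$ calls. By Lemma 3.4, the probability that $\mathcal G_k$ occurs and some call is inaccurate is at most $ck^{-2}$. The claim follows from the Borel–Cantelli lemma and Lemma 3.1.

**Claim 5.** *Assertions (i)–(iii) hold.*

By Lemma 3.1, $\omega_k\to0$ almost surely. Claims 3 and 4 give $s_k\to p$, and hence $\hat s_n\to p$. If $\nu>0$, they also give $r(s_k)=O(2^{-k})$, because $J=k^2$.

Let $k$ be the last iteration completed within $n$ oracle calls. That iteration makes at least $N\ge2^k$ calls, so $k\le\log_2n$. Iteration $k+1$ is unfinished, so Remark 3.1 and Lemma 3.1 give $n=O(k^{36}2^{(1+\alpha)k})$. Therefore

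$$r(\hat s_n)=O(2^{-k})=O\big((n^{-1}\log^{36}n)^{1/(1+\alpha)}\big).$$

Case (A) gives (i) and (ii), and case (B) gives (iii). □

**Remark 3.2.** The hypotheses of [15, Theorem 3.1] imply those of Theorem 3.1(iii) with $\nu=1$, and the limit is the same.

Condition 1.3 was used only at $p$ and at the points $x_i$ of Step 1. With an exact oracle, one may therefore assume only $Fp\ne0$ and stop whenever $Fx_i=0$. The algorithm then either stops at a solution of (1) or satisfies the conclusions of Theorem 3.1.

The exponent in (ii) is optimal, even for affine monotone operators. The proof is the classical two-point argument from statistics.

**Proposition 3.1.** *Let $H=\mathbb R^2$, $C=\{0\}\times\mathbb R$ and $F_\theta x=(1,x_2-\theta)$ for $\theta\in[0,1]$. Let each oracle call add $(0,\zeta)$, with independent standard normal variables $\zeta$. These problems satisfy Conditions 1.1–1.4 and are $1$-Lipschitz. No method that returns $\hat s_n\in C$ after $n$ calls has $\sqrt n\,r(\hat s_n)\to0$ in probability for every $\theta$.*

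*Proof.* The operator $F_\theta$ is monotone and never zero, $S_D=\{(0,\theta)\}$, and $r(x)=|x_2-\theta|$ on $C$. Each answer is equivalent to one $N(\theta,1)$ sample.

The laws of $n$ samples for $\theta$ and $\theta+n^{-1/2}$ have Kullback–Leibler divergence $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Put $\pi_n(\theta)=\mathbb P_\theta\big(r(\hat s_n)<\frac12n^{-1/2}\big)$. The success events for the two parameters are disjoint, so

$$\pi_n(\theta)+\pi_n(\theta+n^{-1/2})\le3/2.$$

Integrate over $[0,1-n^{-1/2}]$. If $\pi_n\to1$ pointwise, dominated convergence gives $2\le3/2$, a contradiction. □

## 4. Conclusions

For continuous quasimonotone operators that have a dual solution and no zero on the feasible set, the strong convergence conclusion of [15] can be reached without Lipschitz continuity, weak continuity or exact evaluations. Under Hölder continuity near the limit, the residual decays asymptotically with exponent $1/2$ under noise, and with exponent $(1+\nu)/2$ for an exact oracle and known $\nu$, up to logarithms.

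The algorithm is a theoretical one. Its logarithmic factors are large and have not been optimized, and we give no bound on when the asymptotic regime begins. We have proved optimality only for the noisy exponent.

## REFERENCES

[1] *T. O. Alakoya, O. T. Mewomo and Y. Shehu*, Strong convergence results for quasimonotone variational inequalities, Math. Meth. Oper. Res., **95**(2022), 249-279.

[2] *Z. Allen-Zhu*, How to make the gradients small stochastically: even faster convex and nonconvex SGD, Adv. Neural Inf. Process. Syst., **31**(2018).

[3] *R. I. Boţ and E. Chenchene*, Extra-gradient method with flexible anchoring: strong convergence and fast residual decay, arXiv:2410.14369.

[4] *L. Chen and L. Luo*, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res., **25**(2024).

[5] *C. D. Dang and G. Lan*, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl., **60**(2015), 277-310.

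[6] *A. N. Iusem, A. Jofré, R. I. Oliveira and P. Thompson*, Extragradient method with variance reduction for stochastic variational inequalities, SIAM J. Optim., **27**(2017), 686-724.

[7] *D. Kinderlehrer and G. Stampacchia*, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

[8] *K. C. Kiwiel*, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program., **90**(2001), 1-25.

[9] *I. V. Konnov*, Combined Relaxation Methods for Variational Inequalities, Springer, Berlin, 2001.

[10] *G. M. Korpelevich*, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody, **12**(1976), 747-756.

[11] *E. S. Levitin and B. T. Polyak*, Constrained minimization methods, USSR Comput. Math. Math. Phys., **6**(1966), no. 5, 1-50.

[12] *H. Liu and J. Yang*, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl., **77**(2020), 491-508.

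[13] *A. Moudafi*, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl., **241**(2000), 46-55.

[14] *A. Nemirovski*, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim., **15**(2004), 229-251.

[15] *D. V. Thong*, New viscosity algorithm with strong convergence for quasimonotone variational inequalities, U.P.B. Sci. Bull., Series A, **87**(2025), Iss. 1.

[16] *M. Wang, H. Liu and J. Yang*, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389.

[17] *H. K. Xu*, Iterative algorithms for nonlinear operators, J. London Math. Soc., **66**(2002), 240-256.

[18] *M. Ye and Y. He*, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl., **60**(2015), 141-150.

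[19] *T. Yoon and E. K. Ryu*, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. 38th Int. Conf. Mach. Learn., PMLR **139**(2021).
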